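\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\I}{\mathcal I}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf 1}
\newcommand{\seal}{\mathrm{seal}}
\newcommand{\simu}{\mathrm{sim}}
\newcommand{\pub}{\mathrm{pub}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{Example}{Example}
\newtheorem{Note}{Note}

\title{Variance-minimizing GUE-implementations for every disclosure rule in a Dynamic Social Choice Problem}
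\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Csóka and Viczián found the budget-balanced transfers of least utility variance, and those of least transfer variance, that implement a fixed efficient decision policy in Guaranteed Utility Equilibrium (GUE) when reports are public and simultaneous. We keep their finite horizon, independent types and private values, and solve the problem for every rule of disclosing reports and every positive weighting of the agents. The minimizer is an explicit resampling rule, which has both of their rules as special cases.

Sealing the reports can divide the least total utility variance by the number of agents, and never by more. We determine exactly when sealing gives a strict improvement, and show that no indirect mechanism with an efficient GUE does better than direct mechanisms with sealed reports. We also optimize over efficient decision policies. For utility variance with publicly announced reports, backward induction gives a deterministic Markov optimum. For finite state spaces and any disclosure rule, each of the two joint problems is a convex program.
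\end{abstract}

\section{Introduction}

In a Guaranteed Utility Equilibrium (GUE), every agent has a strategy that secures him a certain expected utility whatever the others do, and these amounts exhaust the largest expected surplus \cite{GUE}. No coalition can then profit from a joint deviation. The Guaranteed Utility Mechanism (GUM) \cite{Cs21,CLRT} achieves this with a balanced budget in dynamic social choice problems with independent types and private values. The Balanced Team Mechanism \cite{AS} in general does not.

Csóka and Viczián \cite{CV} asked which GUE-implementation is the least risky. Their Theorem~1 says that a modification of symmetrized GUM (modified sym-GUM) minimizes the sum of the agents' utility variances. Their Theorem~2 solves the same problem for the variances of total transfers. Both results compare direct mechanisms with finite type spaces, a fixed pure efficient decision policy, and reports that are announced publicly and simultaneously. The authors point out that they do not treat the choice of the policy, or sequential reporting within a period.\bigskip

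This paper removes these restrictions. The publicity of reports turns out to matter a great deal. An agent can insure another agent's news only through a payment whose expectation the others cannot influence. Each past report that they have not seen enlarges the supply of such payments. Complete secrecy is usually impossible, however, because the decisions are public and depend on the reports.

Our main result, Theorem~\ref{thm:main}, gives the minimizer for any efficient policy, pure or randomized, and any rule specifying what is disclosed. The objective may be any nonnegative combination of utility and transfer variances that gives each agent a positive weight. Type spaces may be continuous, provided that payoffs are bounded. We draw three consequences.
\begin{enumerate}
\item If reports are announced in successive rounds, the minimizer has a closed form (Theorem~\ref{thm:rounds}). This covers sequential reporting, and with one round it recovers both rules of \cite{CV}.
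\item With $N$ agents, sealing the reports reduces the least total utility variance by a factor of at most $N$, and $N$ is attained. The reduction is strict unless every $N-1$ agents can always compute, from their own types and the public states and decisions, how their current news changes the anticipated total payoff (Theorem~\ref{thm:seal}).
\item Sealed direct mechanisms are optimal among all budget-balanced mechanisms with an efficient GUE (Theorem~\ref{thm:general}). Theorem~\ref{thm:policy} then optimizes the policy: by backward induction for utility variance with announced reports, and by a convex program for either objective when state spaces are finite.
\end{enumerate}

\begin{Example}[Three neighbours]\label{ex:intro}
In period $1$, agents $1$ and $2$ learn independent fair bits $a$ and $b$, where $1$ means that the agent works from home. A cable may then be laid. It is worth $10$ to each of the two who works from home, and $-20$ to each who does not. In period $2$, agent $3$ learns an independent fair sign $c$, and he may be allowed to open a workshop. It is worth $40c$ to him and $-50$ to each neighbour who works from home. There is nothing else to decide.

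Efficiency requires the cable exactly when $a=b=1$, and the workshop exactly when $a=b=0$ and $c=1$. With $\varepsilon=(-1)^{a+b}$, the total payoff is
\[
W=10+10\varepsilon+20c\,\one[a=b=0].
\]
The least values of $V_U=\sum_i\Var(U^i)$ among GUE-implementations are as follows.
\begin{center}
\begin{tabular}{l|c}
Reports & $V_U$\\ \hline
announced sequentially & $200$\\
announced simultaneously (the minimum of \cite{CV}) & $150$\\
sealed (the minimum over all mechanisms) & $110$
\end{tabular}
\end{center}
With announced reports, agent $3$ must carry the last term of $W$ alone. With sealed reports, its optimal division is the following.
\begin{center}
\begin{tabular}{c|cccc}
$(a,b)$ & $(0,0)$ & $(1,0)$ & $(0,1)$ & $(1,1)$\\ \hline
agent $1$ & $4c$ & $-4c$ & $0$ & $0$\\
agent $2$ & $4c$ & $0$ & $-4c$ & $0$\\
agent $3$ & $12c$ & $4c$ & $4c$ & $0$
\end{tabular}
\end{center}
Agents $2$ and $3$ cannot exploit agent $1$. If they report $b=0$, the decision on the cable tells them nothing about $a$, so his share has mean zero whichever $c$ they report. If they report $b=1$, they learn $a$, but his share is zero. The calculations are in Appendix~\ref{app:example}.
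\end{Example}

Our proof follows \cite{CV} in pairing an almost sure necessary condition with a pointwise sufficient one and concluding by orthogonality. Several other ingredients are known. Sharing risk in proportion to risk tolerance is classical \cite{Wilson}. That a mediator should reveal as little as possible is Myerson's principle \cite{Myerson}; see \cite{Lamba} for hidden reports in repeated trade. The description of a least-norm splitting through the inverse of a sum of projections comes from additive Schwarz methods \cite{Xu}, and our resampling step is a Gibbs sampler update \cite{GG}. The closed form uses the Hoeffding decomposition \cite{Hoeffding} and weighted Shapley values \cite{KS}. The Shapley value appears in symmetrized GUM already in \cite{Cs21}, and its links with variance decompositions and least squares are studied in \cite{Owen,ST}. Minimizing variance among mean-optimal policies is a familiar problem for Markov decision processes \cite{Mandl,Sladky}. Our contribution is to identify the projections that GUE imposes under general disclosure, and to derive from them the optimal mechanisms and the comparisons above.

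As in \cite{CV}, the guarantees concern expected utility, and variance is a secondary objective evaluated in equilibrium. The gain from sealing requires a trusted mediator and transfers that are settled at the end. It also requires that past types stay private: if the guarantees must survive the revelation of past types, simultaneous announcement is optimal (Theorem~\ref{thm:general}).

\section{The Setup}

The agents are $\I=\{1,\dots,N\}$ with $N\ge2$, and the periods are $0,\dots,T$ with $T$ finite. The state $\theta_t=(\theta^0_t,\theta^1_t,\dots,\theta^N_t)$ consists of a verifiable public state and the agents' private types. Its components lie in standard Borel spaces, and $\theta_0$ is fixed. Each period ends with a publicly observed decision $x_t$ from a finite set $X$. Given the whole past, $\theta_{t+1}$ has law $\mu(\theta_t,x_t)$, where
\begin{equation}\label{eq:product}
\mu(\theta,x)=\mu^0(\theta^0,x)\times\prod_{i\in\I}\mu^i(\theta^0,\theta^i,x).
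\end{equation}
All functions and kernels are measurable. In examples, types record the date and everything that the agent has learned.

\paragraph{Utilities.} Agent $i$ has a bounded payoff function $u^i$. His utility is $\sum_{t=0}^Tu^i(\theta^i_t,x_t)+Y^i$, where $Y^i$ is his total transfer.

\paragraph{Timing.} In each period $t\ge1$ the state is drawn, the agents send reports $\widehat\theta^i_t$ to a mediator, and the decision is made. The \emph{record} is the sequence
\[
\omega=(\omega_1,\dots,\omega_n)=\bigl(x_0;\ \theta^0_1,\widehat\theta^1_1,\dots,\widehat\theta^N_1,x_1;\ \dots;\ \theta^0_T,\widehat\theta^1_T,\dots,\widehat\theta^N_T,x_T\bigr).
\]
Its positions are called \emph{slots}. The slot of $\widehat\theta^j_t$ \emph{belongs to} agent $j$, and the slots of public states and decisions are \emph{public}. Let $F_i$ be the set of slots that belong to agents other than $i$.

\paragraph{Mechanism.} A direct mechanism has three parts.
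\begin{enumerate}
\item A \emph{decision policy} $\sigma$ gives the law of each $x_t$ as a function of the preceding record.
\item A \emph{disclosure rule} gives, for every agent $i$ and slot $k$, a signal $s^i_k(\omega_{\le k})$ in a standard Borel space. It is what the agents other than $i$ jointly observe after slot $k$. Unless slot $k$ belongs to $i$, this signal has $\omega_k$ as a component. We write $o^i_k=(s^i_1,\dots,s^i_k)$.
\item A \emph{transfer rule} $Y=(Y^i(\omega))_{i\in\I}$ satisfies $\sum_iY^i\equiv0$ and is paid after period $T$.
\end{enumerate}
Reports are \emph{sealed} if the signals contain only their required components. They are \emph{announced in rounds} if $\I$ is divided into consecutive intervals, called rounds, and in each period the reports of a round are added to all signals after its last slot. With $N$ rounds, reporting is sequential. With one round we speak of \emph{simultaneous announcement}. This is the protocol of \cite{CV}, where interim transfers convey no information and only their totals matter.

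Put
\[
v^i(\omega)=\sum_{t=0}^Tu^i(\widehat\theta^i_t,x_t),\qquad W=\sum_{i\in\I}v^i,\qquad U^i=v^i+Y^i,
\]
with $\widehat\theta^i_0=\theta^i_0$. If agent $i$ is truthful, then $U^i(\omega)$ is his actual utility.

Let $p_k(\cdot\mid\omega_{<k})$ be the law of slot $k$ under truthful reporting. It is $\sigma$ or a factor of \eqref{eq:product}, evaluated on the record, so it is defined for every $\omega_{<k}$. These kernels generate a law $P$ on records. Expectations, variances, norms and the words ``almost surely'' refer to $P$ unless we say otherwise. By \eqref{eq:product},
\begin{equation}\label{eq:free}
\text{for }k\in F_i,\text{ the kernel }p_k\text{ does not depend on the entries of agent }i.
\end{equation}

\paragraph{Strategy.} A \emph{coordinated strategy against $i$} chooses each $\omega_k$, $k\in F_i$, as a function of $o^i_{k-1}$, the true types of the agents other than $i$ up to the current period, and an independent random variable. Those true types can be generated from independent uniform variables and the past public states and decisions. Let $\zeta$ collect all of these auxiliary variables. If $i$ is truthful, then
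\begin{equation}\label{eq:seed}
\begin{aligned}
&\text{for }k\in F_i,\quad\omega_k\text{ is a function of }(\zeta,o^i_{k-1});\\
&\text{for }k\notin F_i,\quad\omega_k\text{ has law }p_k(\cdot\mid\omega_{<k})\text{ given }(\zeta,\omega_{<k}).
\end{aligned}
\end{equation}

\subsection{Partial records and continuation values}

For a bounded function $f$ of the record, let $\cE_kf$ be obtained by keeping $\omega_{\le k}$ and integrating the later entries against $p_{k+1},\dots,p_n$. Put $\Delta_k=\cE_k-\cE_{k-1}$, so that
\[
f=\cE_0f+\sum_{k=1}^n\Delta_kf\qquad\text{at every record.}
\]
The range $M_k$ of $\Delta_k$ consists of the bounded functions of $\omega_{\le k}$ that have $p_k$-mean zero for every $\omega_{<k}$. On $M_k$, the operator $\Delta_l$ is the identity if $l=k$ and zero otherwise. Let $\Delta_{\pub}$ be the sum of $\Delta_k$ over the public slots.

For $t\ge1$ and $H\subseteq\I$, let $\cE_{t,H}$ be conditional expectation given the record up to $\theta^0_t$ and the period-$t$ reports of $H$. The anticipated total payoff is $\Upsilon_{t,H}=\cE_{t,H}W$. For $\emptyset\ne S\subseteq\I$, put
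\[
D_{t,S}=\sum_{H\subseteq S}(-1)^{|S\setminus H|}\cE_{t,H},\qquad\text{so that}\qquad
\cE_{t,H}-\cE_{t,\emptyset}=\sum_{\emptyset\ne S\subseteq H}D_{t,S}.
\]
By \eqref{eq:product}, $\cE_{t,H}\cE_{t,H'}=\cE_{t,H\cap H'}$. Consequently $\cE_0$, $\Delta_{\pub}$ and all the $D_{t,S}$ are mutually orthogonal projections of $L^2(P)$ whose sum is the identity. This is the Hoeffding decomposition \cite{Hoeffding}, applied in each period.

\section{Efficient decision policies, defining GUE-implementation}

Set $V_{T+1}=0$ and
\[
V_t(\theta)=\max_{x\in X}\Bigl\{\sum_iu^i(\theta^i,x)+\int V_{t+1}\,d\mu(\theta,x)\Bigr\}.
\]
Let $X_t(\theta)$ be the set of maximizers, and let $W^*=V_0(\theta_0)$. However the decisions are chosen, telescoping shows that the expected total payoff is $W^*$ minus the expected sum of the shortfalls in these maxima. Thus no strategy profile yields more than $W^*$. A policy is \emph{efficient} if $\E W=W^*$. This holds exactly when $x_t\in X_t(\theta_t)$ almost surely for every $t$.

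\begin{Def}[GUE-implementation]
Fix an efficient policy and a disclosure rule. A transfer rule is a \emph{GUE-implementation} of truthful reporting if, for every $i$, truthful reporting gives agent $i$ expected utility at least $\E U^i$ under every coordinated strategy against him.
\end{Def}

The guarantees add up to $W^*$, as GUE requires. We consider only transfers that are square integrable in equilibrium, since the others have infinite risk.

\section{Conditional characterization of GUE-implementation}

Fix an efficient policy and a disclosure rule. The first lemma is the usual fact that a Bayesian filter does not depend on the controller's strategy.

\begin{Lemma}[Posteriors]\label{lem:posterior}
There are kernels $\pi^i_k$ with the following property. If $i$ is truthful and the others use any coordinated strategy, then $\pi^i_k(\cdot\mid o^i_k)$ is the conditional law of $i$'s entries in $\omega_{\le k}$ given $(\zeta,o^i_k)$.
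\end{Lemma}
\begin{proof}
See Appendix~\ref{app:posterior}.
\end{proof}

\begin{Def}[Resampling operators]
For $k\in F_i$ and a bounded function $d$ of $\omega_{\le k}$, put
\[
(R^i_kd)(\omega)=\int d(z,\omega^{-i}_{\le k})\,\pi^i_{k-1}\bigl(dz\mid o^i_{k-1}(\omega)\bigr),
\]
where $(z,\omega^{-i}_{\le k})$ is $\omega_{\le k}$ with $i$'s entries replaced by $z$. Define
\[
Q_i=\sum_{k\in F_i}R^i_k\Delta_k.
\]
\end{Def}

Note that $R^i_kd$ is a function of $(o^i_{k-1},\omega_k)$. We will see that $Q_if$ is the part of a utility $f$ that the others can manipulate.

\begin{Lemma}\label{lem:Q}
\begin{enumerate}[label=(\roman*)]
\item For $k\in F_i$, the operator $R^i_k$ maps $M_k$ into itself and does not increase the supremum norm.
\item $Q_i$ extends to an orthogonal projection of $L^2(P)$, given by
\begin{equation}\label{eq:Q}
Q_if=\sum_{k\in F_i}\bigl(\E[f\mid o^i_{k-1},\omega_k]-\E[f\mid o^i_{k-1}]\bigr).
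\end{equation}
\end{enumerate}
\end{Lemma}
\begin{proof}
(i) The operator is an average. By \eqref{eq:free} and Fubini's theorem, it commutes with integrating $\omega_k$ against $p_k$.

(ii) Apply Lemma~\ref{lem:posterior} to truthful play. By \eqref{eq:seed}, it gives $R^i_kd=\E[d\mid o^i_{k-1},\omega_k]$ almost surely. By \eqref{eq:free}, $\omega_k$ and $\omega_{<k}$ are conditionally independent given $o^i_{k-1}$. Hence
\[
R^i_k\cE_kf=\E[f\mid o^i_{k-1},\omega_k],\qquad R^i_k\cE_{k-1}f=\E[f\mid o^i_{k-1}],
\]
which proves \eqref{eq:Q}. The $k$th term is a difference of nested conditional expectations, so it is an orthogonal projection. By (i), its range lies in the closure of $M_k$. Different terms therefore have orthogonal ranges.
\end{proof}

\subsection{Necessary condition}

Call $Y\in L^2(P)^N$ \emph{admissible} if, almost surely, $\sum_iY^i=0$ and $Q_i(v^i+Y^i)=0$ for every $i$.

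\begin{Proposition}[Necessary on-path condition]\label{prop:nec}
Every GUE-implementation is admissible.
\end{Proposition}
\begin{proof}
Fix $i$, a slot $k\in F_i$ and a bounded $f$, and put $g=R^i_k\Delta_kf$. After scaling $f$, we may assume $|g|\le1$. Since $g\in M_k$, both $(1\pm g)p_k$ are probability kernels.

Let the other agents ignore their true types. They draw $\omega_k$ from $(1\pm g)p_k$, and every other $\omega_l$ with $l\in F_i$ from $p_l$. They have the information to do this, by \eqref{eq:free} and because $g$ is a function of $(o^i_{k-1},\omega_k)$. The record then has density $1\pm g$ with respect to $P$. The guarantee gives $\E[(1\pm g)U^i]\ge\E U^i$, so $\E[gU^i]=0$.

Summing over $k$, we get $\E[(Q_if)U^i]=0$ for every bounded $f$. Since $Q_i$ is self-adjoint, $Q_iU^i=0$.
\end{proof}

\subsection{Sufficient condition}

A deviation can lead to records outside the support of $P$, so here we need a pointwise hypothesis.

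\begin{Proposition}[Sufficient off-path condition]\label{prop:suf}
Let $Y$ be a transfer rule. Suppose that for every $i$ there is a bounded $f^i$ with $U^i=(\Id-Q_i)f^i$ at every record. Then $Y$ is a GUE-implementation.
\end{Proposition}
\begin{proof}
We have
\[
U^i=\cE_0f^i+\sum_{k\notin F_i}\Delta_kf^i+\sum_{k\in F_i}\bigl(\Delta_kf^i-R^i_k\Delta_kf^i\bigr).
\]
Let $i$ be truthful and fix any coordinated strategy against him. For $k\notin F_i$, the $k$th term has conditional mean zero given $(\zeta,\omega_{<k})$, by \eqref{eq:seed}. For $k\in F_i$, condition on $(\zeta,o^i_{k-1})$. This fixes $\omega^{-i}_{\le k}$, and $i$'s entries have law $\pi^i_{k-1}(\cdot\mid o^i_{k-1})$. The conditional mean of $\Delta_kf^i$ is therefore $R^i_k\Delta_kf^i$, and the $k$th term again has mean zero. So the expected utility of $i$ is $\cE_0f^i$ under every such strategy, including the truthful one.
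\end{proof}

\section{Variance Minimizing GUE-Implementation for a given policy}

Let $\alpha_i,\beta_i\ge0$ with $\alpha_i+\beta_i>0$. The \emph{risk} of $Y$ is
\[
\rho(Y)=\sum_{i\in\I}\bigl(\alpha_i\Var(U^i)+\beta_i\Var(Y^i)\bigr).
\]
Put $w_i=1/(\alpha_i+\beta_i)$, $\kappa_i=\beta_iw_i$ and $w(S)=\sum_{i\in S}w_i$. We scale the objective so that $w(\I)=1$. We speak of \emph{utility risk} if $\beta=0$ and of \emph{transfer risk} if $\alpha=0$. With $w_i=1/N$, these are $N$ times the two objectives of \cite{CV}.

\subsection{The resampling rule}

Let $K=\sum_iw_iQ_i$. This operator vanishes on constants, and on $M_k$ if slot $k$ is public. If slot $k$ belongs to $j$, then $K$ acts on $M_k$ as $\sum_{i\ne j}w_iR^i_k$. This map has norm at most $1-w_j$, both for the supremum norm and in $L^2(P)$. Hence
\begin{equation}\label{eq:K}
0\le K\le(1-\min_jw_j)\,\Id\qquad\text{on }L^2(P),
\end{equation}
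and for every bounded $f$ the series $\Lambda f=\sum_{r\ge0}K^rf$ converges uniformly on all records. Define the \emph{shares}
\[
\Phi_i=w_i(\Id-Q_i)\Lambda,\qquad\text{so that}\qquad\sum_i\Phi_i=(\Id-K)\Lambda=\Id.
\]
The \textbf{resampling rule} is $Y^i_*=U^i_*-v^i$, where
\begin{equation}\label{eq:rule}
U^i_*=\kappa_i(\Id-Q_i)v^i+\Phi_iG,\qquad G=W-\sum_j\kappa_j(\Id-Q_j)v^j.
\end{equation}

For utility risk this is simply $U^i_*=\Phi_iW$, and it has the following meaning. Changes in the anticipated total payoff at public slots are shared in the proportions $w$. Suppose that a report of $j$ changes it by $d=\Delta_kW$. Draw agents independently, \emph{with replacement}, with probabilities $w$. When an agent $i\ne j$ is drawn, he takes $d-R^i_kd$, and $d$ is replaced by the remainder $R^i_kd$. When $j$ is drawn, he takes all that remains. Each agent is credited with the expectation of what he takes.

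\begin{Theorem}[Variance minimization]\label{thm:main}
For every efficient policy, every disclosure rule and all weights as above, the resampling rule $Y_*$ is a bounded GUE-implementation. Every admissible $Y$ satisfies
\begin{equation}\label{eq:pyth}
\rho(Y)=\rho(Y_*)+\sum_{i\in\I}\frac{\Var(Y^i-Y^i_*)}{w_i}.
\end{equation}
In particular, $Y_*$ minimizes risk among all GUE-implementations for that policy and disclosure rule. The least utility risk is $\Cov(W,\Lambda W)$.
\end{Theorem}
\begin{proof}
Put $\lambda=\Lambda G$ and $f^i=\kappa_iv^i+w_i\lambda$. Then $U^i_*=(\Id-Q_i)f^i$ at every record. Also $\sum_iU^i_*=W$, because $\sum_i\Phi_i=\Id$. So $Y_*$ is budget-balanced, and Proposition~\ref{prop:suf} applies.

Completing the square gives
\[
\rho(Y)=\sum_i\frac{\Var(U^i-\kappa_iv^i)}{w_i}+\sum_i\alpha_i\kappa_i\Var(v^i),
\]
and the last sum does not depend on $Y$. Let $Y$ be admissible and put $Z^i=Y^i-Y^i_*$. Then $\sum_iZ^i=0$ and $Q_iZ^i=0$. Now
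\[
U^i_*-\kappa_iv^i=w_i\lambda-Q_if^i,
\]
where $Q_if^i$ has mean zero and is orthogonal to $Z^i$. Therefore
\[
\sum_i\frac{\Cov(U^i_*-\kappa_iv^i,Z^i)}{w_i}=\Cov\Bigl(\lambda,\sum_iZ^i\Bigr)=0.
\]
This proves \eqref{eq:pyth}, and Proposition~\ref{prop:nec} gives the minimality.

If $\beta=0$, then $U^i_*=w_i\lambda-Q_if^i$ and $Q_if^i$ is orthogonal to $U^i_*$. Hence $\rho(Y_*)=\sum_i\Cov(\lambda,U^i_*)=\Cov(\Lambda W,W)$.
\end{proof}

\subsection{Reports announced in rounds}

For $\emptyset\ne S\subseteq\I$, let $S^*$ be the part of $S$ in the last round that $S$ meets.

\begin{Theorem}[Closed form]\label{thm:rounds}
If reports are announced in rounds, then almost surely
\begin{align}
Q_if&=\sum_{t=1}^T\ \sum_{S:\,i\notin S^*}D_{t,S}f,\label{eq:Qrounds}\\
\Phi_if&=w_i(\cE_0+\Delta_{\pub})f+\sum_{t=1}^T\ \sum_{S:\,i\in S^*}\frac{w_i}{w(S^*)}D_{t,S}f.\label{eq:Phirounds}
\end{align}
The least utility risk is
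\begin{equation}\label{eq:value}
\|\Delta_{\pub}W\|^2+\sum_{t=1}^T\sum_{S\ne\emptyset}\frac{\|D_{t,S}W\|^2}{w(S^*)}.
\end{equation}
\end{Theorem}
\begin{proof}
Let $C$ be the union of $i$'s round and all earlier rounds, and write $[j]=\{1,\dots,j\}$. In \eqref{eq:Q}, the period-$t$ slot of $j\ne i$ contributes $\cE_{t,[j]\setminus\{i\}}-\cE_{t,[j-1]\setminus\{i\}}$ if $j\in C$, and $\cE_{t,[j]}-\cE_{t,[j-1]}$ otherwise. These terms add up to
\[
(\cE_{t,\I}-\cE_{t,\emptyset})-(\cE_{t,C}-\cE_{t,C\setminus\{i\}})=\sum_{S\ne\emptyset}D_{t,S}-\sum_{S:\,i\in S\subseteq C}D_{t,S}.
\]
The condition $i\in S\subseteq C$ is equivalent to $i\in S^*$, which proves \eqref{eq:Qrounds}. It follows that $K$ acts as $1-w(S^*)$ on the range of $D_{t,S}$, and so $\Lambda$ acts there as $1/w(S^*)$. On the ranges of $\cE_0$ and $\Delta_{\pub}$ it is the identity. This gives \eqref{eq:Phirounds} and \eqref{eq:value}.
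\end{proof}

\begin{Note}\label{note:CV}
With one round, equal weights and a pure policy, $Y_*$ agrees almost surely, up to constants, with the total transfers of modified sym-GUM when $\beta=0$. It agrees in the same sense with the symmetrized GUM-like rule of \cite{CV} when $\alpha=0$. See Appendix~\ref{app:CV}.
\end{Note}

\subsection{The gain from sealing the reports}

Write $\rho_{\seal}(\sigma)$ and $\rho_{\simu}(\sigma)$ for the least risk under the policy $\sigma$ with sealed reports and with simultaneous announcement. Let $\mathcal G^i_t$ be the $\sigma$-field generated, under truthful reporting, by $\theta^0_{\le t}$, $x_{<t}$ and $\theta^j_{\le t}$ for all $j\in\I\setminus\{i\}$. Measurability is understood up to null sets.

\begin{Theorem}[When sealing helps]\label{thm:seal}
Consider utility risk and an efficient policy $\sigma$.
\begin{enumerate}[label=(\roman*)]
\item We have
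\[
\Var(W)\le\rho_{\seal}(\sigma)\le\rho_{\simu}(\sigma)\le\frac{\Var(W)}{\min_iw_i}.
\]
With equal weights, $\rho_{\simu}\le N\rho_{\seal}$, and for every $N$ there is a finite problem in which $\rho_{\simu}=N\rho_{\seal}>0$.
\item The equality $\rho_{\seal}(\sigma)=\rho_{\simu}(\sigma)$ holds if and only if
\begin{equation}\label{eq:criterion}
\Upsilon_{t,\I\setminus\{i\}}-\Upsilon_{t,\emptyset}\ \text{ is }\mathcal G^i_t\text{-measurable for all }i\in\I\text{ and }t\ge1.
\end{equation}
In particular, whether it holds does not depend on the weights.
\end{enumerate}
\end{Theorem}
\begin{proof}
The two outer inequalities in (i) follow from Theorem~\ref{thm:main} and \eqref{eq:K}. The factor $N$ is attained in Example~\ref{ex:parity} below.

With sealed reports, the period-$t$ terms of \eqref{eq:Q} telescope to $\E[f\mid\mathcal G^i_t]-\E[f\mid\mathcal G^{i}_{t-}]$, where $\mathcal G^{i}_{t-}$ omits the period-$t$ private types. By \eqref{eq:free}, $\E[g\mid\mathcal G^{i}_{t-}]=\cE_{t,\emptyset}g$ for every $\mathcal G^i_t$-measurable $g$. So these terms project onto
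\[
L^i_t=\{g\in L^2(P):\ g\text{ is }\mathcal G^i_t\text{-measurable and }\cE_{t,\emptyset}g=0\}.
\]
With simultaneous announcement they form the projection $\cE_{t,\I\setminus\{i\}}-\cE_{t,\emptyset}$, whose range contains $L^i_t$. Hence $Q^{\simu}_i-Q^{\seal}_i$ is an orthogonal projection.

For either disclosure rule, put
\[
\Psi(\lambda)=2\E[\lambda(W-W^*)]-\|\lambda\|^2+\sum_iw_i\|Q_i\lambda\|^2 .
\]
The quadratic part is $-\E[\lambda(\Id-K)\lambda]$. By \eqref{eq:K}, $\Psi$ has the unique maximizer $\Lambda(W-W^*)$ on $L^2(P)$, and its maximum is the least utility risk. Moreover,
\begin{equation}\label{eq:gap}
\Psi^{\simu}(\lambda)-\Psi^{\seal}(\lambda)=\sum_iw_i\|(Q^{\simu}_i-Q^{\seal}_i)\lambda\|^2\ge0.
\end{equation}
This proves the middle inequality in (i).

Let $\lambda^{\simu}$ be the maximizer of $\Psi^{\simu}$. If \eqref{eq:gap} vanishes at $\lambda^{\simu}$, then the two maxima are equal. Conversely, if the maxima are equal, then the maximizer of $\Psi^{\seal}$ also maximizes $\Psi^{\simu}$. It is therefore $\lambda^{\simu}$, and \eqref{eq:gap} vanishes there. Thus equality holds exactly when, for all $i$ and $t$, the function
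\[
(\cE_{t,\I\setminus\{i\}}-\cE_{t,\emptyset})\lambda^{\simu}=\sum_{\emptyset\ne S\subseteq\I\setminus\{i\}}\frac{D_{t,S}W}{w(S)}
\]
is $\mathcal G^i_t$-measurable.

By \eqref{eq:free}, $\cE_{t,H}$ preserves $\mathcal G^i_t$-measurability whenever $i\notin H$. So does $D_{t,S}$ whenever $i\notin S$. Hence a combination of the above $D_{t,S}W$ with nonzero coefficients is $\mathcal G^i_t$-measurable if and only if each of them is. We may therefore replace all coefficients by $1$, which gives \eqref{eq:criterion}.
\end{proof}

\begin{Example}[The factor $N$]\label{ex:parity}
Let $T=N$ and $w_i=1/N$. Agent $t$ learns an independent fair sign $\xi_t$ in period $t$. Decisions are vectors $x\in\{-1,1\}^N$. Only the last decision carries payoffs, and it gives agent $i$
\[
\frac1N\prod_jx^j-3\cdot\one[x^i\ne\xi_i].
\]
Take the efficient policy with constant earlier decisions and $x_T=\xi$. Then $W=\prod_j\xi_j$ and $v^i=W/N$ almost surely.

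We have $W=D_{T,\{N\}}W$, so \eqref{eq:value} gives $\rho_{\simu}=N$. With sealed reports, the others learn nothing about $\xi_i$ while they are still reporting. Thus $Q_iW=0$ for all $i$, which gives $\rho_{\seal}=1$ and $Y_*=0$ almost surely.

This also shows that no such factor bounds the gain in transfer risk. That risk is zero with sealed reports. It is positive with simultaneous announcement, where $Q_1v^1=v^1\ne0$ rules out a constant $Y^1$.
\end{Example}

\section{Variance Minimizing choice of the mechanism and the policy}

\subsection{General mechanisms}

In a \emph{general mechanism}, after the state of a period is drawn, the agents and the mediator exchange messages in finitely many steps. Messages lie in standard Borel spaces and may be random, public or confidential. The mediator then announces the decision. He observes only the public states, the messages and his own lotteries, and from these he determines total transfers that sum to zero. An agent observes his own types, the public states, the decisions, and the messages that he sends or receives. Interim payments count as messages.

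A strategy profile is an \emph{efficient GUE} if its expected total payoff is $W^*$ and each agent's strategy secures his equilibrium expected utility against all coordinated strategies of the others. It is \emph{robust} if the guarantee of each agent $i$ also holds when the others are told $\theta^i_t$ at the end of every period $t$. GUM has this robustness \cite{CLRT}. Risk is computed from the equilibrium utilities and transfers.

\begin{Theorem}[Optimality among all mechanisms]\label{thm:general}
Let the weights $\alpha,\beta$ be arbitrary as above. For every efficient GUE of a general mechanism there is an efficient policy $\sigma$, generating the same law of states and decisions, such that the risk is at least $\rho_{\seal}(\sigma)$. If the GUE is robust, the risk is at least $\rho_{\simu}(\sigma)$. The resampling rule attains the first bound with an efficient GUE, and the second with a robust one.
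\end{Theorem}
\begin{proof}
Let $\omega$ list the true states and the decisions in equilibrium. Let $\sigma$ be a version of the conditional laws of the decisions given the preceding entries. By \eqref{eq:product}, $\omega$ has the law $P$ generated by $\sigma$, and $\sigma$ is efficient. Use the operators for sealed reports, or for simultaneous announcement in the robust case.

Fix $i$, $k\in F_i$ and $g$ as in the proof of Proposition~\ref{prop:nec}. In each period, after seeing the public state, let the agents other than $i$ draw fictitious types from the kernels used in that proof. Each of them then follows his equilibrium strategy as if these were his types. This is feasible. The kernels depend only on their fictitious types, the public states, the past decisions and, in the robust case, $i$'s types from earlier periods.

Consider the process formed by these fictitious types, the true types of $i$, and the public states, messages, decisions and transfers. It is generated by the same kernels as the equilibrium process, except that one kernel is multiplied by $1\pm g$. By private values, the utility of $i$ is the same function of both processes. His guarantee therefore gives $\E[gU^i]=0$, where the expectation is taken in equilibrium.

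Put $\overline Y^i=\E[Y^i\mid\omega]$. Since $g$ and $v^i$ are functions of $\omega$, we get $\E[g(v^i+\overline Y^i)]=0$ for all these $g$. So $\overline Y$ is admissible. By the law of total variance, the risk of the mechanism is
\begin{equation}\label{eq:total}
\rho(\overline Y)+\sum_i\frac{\E[(Y^i-\overline Y^i)^2]}{w_i},
\end{equation}
and \eqref{eq:pyth} gives the lower bound.

Direct mechanisms with sealed or simultaneously announced reports are general mechanisms. In the second case truthful reporting is robust, since the types of a truthful agent are announced anyway. Theorem~\ref{thm:main} thus gives the last claim.
\end{proof}

\subsection{Choosing the decision policy}

Suppose first that reports are announced in rounds. For $t<T$, a state $\theta$ and a decision $x$, draw $\theta'$ from $\mu(\theta,x)$. Let $A_H$ be the conditional expectation of $V_{t+1}(\theta')$ given the public component of $\theta'$ and its components in $H$. Put
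\[
\ell_t(\theta,x)=\Var(A_\emptyset)+\sum_{S\ne\emptyset}\frac1{w(S^*)}\,\E\Bigl[\Bigl(\sum_{H\subseteq S}(-1)^{|S\setminus H|}A_H\Bigr)^2\Bigr],
\]
with moments taken over $\theta'$. Define $J_T=0$ and
\begin{equation}\label{eq:J}
J_t(\theta)=\min_{x\in X_t(\theta)}\Bigl\{\ell_t(\theta,x)+\int J_{t+1}\,d\mu(\theta,x)\Bigr\}.
\end{equation}

Next suppose instead that the state spaces are finite and the disclosure rule is arbitrary. The laws of efficient policies form a polytope $\mathcal P$. It consists of the probability vectors $P$ on records with $\sum_\omega P(\omega)W(\omega)=W^*$ and
\[
P(\omega_{\le k})=P(\omega_{<k})\,p_k(\omega_k\mid\omega_{<k})\qquad\text{for every slot $k$ that is not a decision.}
\]
Let $\mathcal T_i$ be the finite set of functions
\[
g=\one[o^i_{k-1}=o]\,\bigl(\one[\omega_k=e]-p_k(e\mid\omega_{<k})\bigr),
\]
where $k\in F_i$ and $o,e$ are possible values. It does not depend on the policy. Put $h^i=w_iW^*$ for utility risk and $h^i=v^i$ for transfer risk. Consider the following program in $P\in\mathcal P$ and real vectors $m^1,\dots,m^N$:
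\begin{equation}\label{eq:program}
\begin{aligned}
\text{minimize}\quad&\sum_i\sum_\omega\frac{m^i(\omega)^2}{w_iP(\omega)}\\
\text{subject to}\quad&\sum_i\bigl(m^i(\omega)+P(\omega)h^i(\omega)\bigr)=P(\omega)W(\omega)&&\text{for all }\omega,\\
&\sum_\omega g(\omega)\bigl(m^i(\omega)+P(\omega)h^i(\omega)\bigr)=0&&\text{for all }i\text{ and }g\in\mathcal T_i.
\end{aligned}
\end{equation}
Here $0/0=0$, and a positive number divided by $0$ is $+\infty$.

\begin{Theorem}[Joint minimization]\label{thm:policy}
Minimize risk over all efficient policies, including randomized and history-dependent ones, and all of their GUE-implementations.
\begin{enumerate}[label=(\roman*)]
\item For utility risk with reports announced in rounds, the minimum is $J_0(\theta_0)$. It is attained by the resampling rule with a deterministic Markov policy that selects a minimizer in \eqref{eq:J} for $t<T$, and an element of $X_T(\theta_T)$ at $T$.
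\item For finite state spaces, any disclosure rule, and either utility risk or transfer risk, \eqref{eq:program} is a convex program. Its value is the minimum, and the minimum is attained.
\end{enumerate}
\end{Theorem}
\begin{proof}
(i) Under any efficient policy, the conditional expectation of $W$ is almost surely
\[
\sum_{\tau<t}\sum_iu^i(\theta^i_\tau,x_\tau)+V_t(\theta_t),
\]
both just before and just after the slot of $x_t$. So the decision slots contribute nothing to \eqref{eq:value}. Also, $\Upsilon_{t+1,H}$ is the payoff accumulated through period $t$ plus $A_H$, computed for $(\theta_t,x_t)$. Therefore \eqref{eq:value} equals $\E\sum_{t<T}\ell_t(\theta_t,x_t)$. Minimizing this subject to $x_t\in X_t(\theta_t)$ is a finite-horizon Markov decision problem with finitely many actions, and \eqref{eq:J} is its backward induction.

(ii) Fix $P\in\mathcal P$. For $g\in\mathcal T_i$ with $P(o,e)>0$,
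\[
\E[gU^i]=P(o,e)\bigl(\E[U^i\mid o,e]-\E[U^i\mid o]\bigr),
\]
and the other $g\in\mathcal T_i$ vanish almost surely. By Lemma~\ref{lem:Q}, all of these expectations are zero if and only if $Q_iU^i=0$.

In both cases $\rho=\sum_i\Var(U^i-h^i)/w_i$, and the means of the $U^i-h^i$ add up to zero. Constant transfers with sum zero preserve admissibility and variances. Hence the least risk for $P$ is the minimum of $\sum_i\E[(U^i-h^i)^2]/w_i$ over admissible $Y$. By Theorem~\ref{thm:main}, a GUE-implementation attains it. Substituting $m^i=P\cdot(U^i-h^i)$ gives \eqref{eq:program}.

The constraints are linear in $(P,m)$, and the objective is convex and lower semicontinuous. Its sublevel sets are bounded because $P(\omega)\le1$. So the minimum is attained.
\end{proof}

\begin{Corollary}\label{cor:all}
Consider utility risk, and compute $J_0(\theta_0)$ for one round. This is the least risk of a robust efficient GUE of any general mechanism. If $T=1$, or if no $\mu^i$ depends on $\theta^i$ for $i\in\I$, it is the least risk of any efficient GUE of any general mechanism.
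\end{Corollary}
\begin{proof}
The first claim combines Theorems~\ref{thm:general} and~\ref{thm:policy}(i). Under either additional hypothesis, $\mu(\theta_{t-1},x_{t-1})$ is determined by public information. For every efficient policy, $\Upsilon_{t,\I\setminus\{i\}}-\Upsilon_{t,\emptyset}=A_{\I\setminus\{i\}}-A_\emptyset$ is then $\mathcal G^i_t$-measurable. So $\rho_{\seal}=\rho_{\simu}$ by Theorem~\ref{thm:seal}(ii), and Theorem~\ref{thm:general} applies again.
\end{proof}

\begin{Example}[Transfer risk may require a lottery]
Let $N=2$, $T=1$ and $X=\{-1,0,1\}$. Agent $2$ learns a fair sign $\xi$, and agent $1$ learns nothing. Only period $1$ carries payoffs, namely $x$ for agent $1$ and $\xi|x|-x$ for agent $2$. Efficiency means $x=0$ if $\xi=-1$, and $x=\pm1$ if $\xi=1$.

Under a pure policy, $v^1$ is a nonconstant function of $\xi$, while Proposition~\ref{prop:nec} forces $U^1$ to be constant. So the transfer risk is positive. If the tie is broken by a fair coin, then $Y\equiv0$ is a GUE-implementation.
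\end{Example}

\section{Uniqueness}

\begin{Proposition}[Uniqueness of the equilibrium transfers]
For a given efficient policy and disclosure rule, a GUE-implementation minimizes risk if and only if $Y^i=Y^i_*+c^i$ almost surely, for constants $c^i$ with sum zero. The equilibrium transfers of a general mechanism that attains the applicable bound of Theorem~\ref{thm:general} have the same form.
\end{Proposition}
\begin{proof}
By \eqref{eq:pyth}, minimality is equivalent to $\Var(Y^i-Y^i_*)=0$ for every $i$. Budget balance makes the constants add up to zero. For a general mechanism, \eqref{eq:total} forces $Y=\overline Y$ almost surely, and the same argument applies to $\overline Y$.
\end{proof}

\appendix
\section{Supplementary calculations}

\subsection{Proof of Lemma~\ref{lem:posterior}}\label{app:posterior}

We use disintegration with a parameter \cite[Proposition~7.27]{BS}. Let $\nu(\cdot\mid c)$ be a probability kernel from $C$ to $A\times B$, where all three spaces are standard Borel. Then there is a kernel from $C\times B$ to $A$ which, for every $c$, is a conditional law of the first coordinate given the second under $\nu(\cdot\mid c)$.

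We argue by induction on $k$, the case $k=0$ being trivial. Condition on $(\zeta,o^i_{k-1})$. The entries of $i$ in $\omega_{<k}$ have law $\pi^i_{k-1}(\cdot\mid o^i_{k-1})$, and all other entries of $\omega_{<k}$ can be read from $o^i_{k-1}$. By \eqref{eq:seed}, $\omega_k$ is drawn from $p_k$ if $k\notin F_i$, and has a known value $e$ if $k\in F_i$.

It follows that the conditional joint law of $i$'s entries in $\omega_{\le k}$ and the signal $s^i_k$ is a kernel $\nu(\cdot\mid c)$. Here $c=o^i_{k-1}$ in the first case and $c=(o^i_{k-1},e)$ in the second. The kernel itself depends on neither $\zeta$ nor the strategy. Disintegrate it with respect to $s^i_k$. Since $e$ is a component of $s^i_k$, the result is a function of $o^i_k$ alone, and we take it as $\pi^i_k$.\qed

\subsection{Supplementary calculations for Note~\ref{note:CV}}\label{app:CV}

With one round we have $S^*=S$, and with equal weights $w_i/w(S)=1/|S|$. The terms $D_{t,S}f$ are the Möbius coefficients of the set function $H\mapsto\cE_{t,H}f$. The Shapley value divides each such coefficient equally among the members of $S$. So for every $B\subseteq\I$ containing $i$,
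\begin{equation}\label{eq:shapley}
\sum_{S:\,i\in S\subseteq B}\frac{D_{t,S}f}{|S|}=\sum_{H:\,i\in H\subseteq B}\frac{\cE_{t,H}f-\cE_{t,H\setminus\{i\}}f}{|H|\binom{|B|}{|H|}}.
\end{equation}
Under a pure policy, $\Delta_k$ vanishes almost surely at decision slots. For $\beta=0$, equations \eqref{eq:Phirounds} and \eqref{eq:shapley} with $B=\I$ give
\[
U^i_*=\frac{W^*}{N}+\sum_{t=1}^T\Biggl(\frac{\Upsilon_{t,\emptyset}-\Upsilon_{t-1,\I}}{N}+\sum_{H\ni i}\frac{\Upsilon_{t,H}-\Upsilon_{t,H\setminus\{i\}}}{|H|\binom{N}{|H|}}\Biggr),
\]
where $\Upsilon_{0,\I}=W^*$. Up to a constant, this is the truthful utility under modified sym-GUM.

For $\alpha=0$ we have $Y^i_*=-Q_iv^i+\sum_j\Phi_iQ_jv^j$. Apply \eqref{eq:Qrounds}, \eqref{eq:Phirounds} and \eqref{eq:shapley} with $B=\I\setminus\{j\}$ to get
\[
Y^i_*=\sum_{t=1}^T\Biggl((\cE_{t,\emptyset}-\cE_{t,\I\setminus\{i\}})v^i+\sum_{j\ne i}\ \sum_{H:\,i\in H\subseteq\I\setminus\{j\}}\frac{(\cE_{t,H}-\cE_{t,H\setminus\{i\}})v^j}{|H|\binom{N-1}{|H|}}\Biggr).
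\]
This is the total transfer of the symmetrized GUM-like rule.

\subsection{Supplementary calculations for Example~\ref{ex:intro}}\label{app:example}

Take $w_i=1/3$. Apart from the constant, the only nonzero components of $W$ are
\[
D_{1,\{1,2\}}W=10\varepsilon,\qquad d=D_{2,\{3\}}W=20c\,\one[a=b=0],
\]
and each has variance $100$. By Theorem~\ref{thm:rounds}, sequential announcement assigns the first to agent $2$ and the second to agent $3$, so $V_U=200$. Simultaneous announcement splits the first equally between agents $1$ and $2$, so $V_U=50+100$.

Sealing changes nothing in period $1$. For the slot of $c$, list values in the order $(a,b)=(0,0),(1,0),(0,1),(1,1)$. The decision on the cable reveals only $ab$. So $R^1_k$ averages the first two values, $R^2_k$ averages the first and the third, and each leaves the other values unchanged. For $\lambda=c\,(36,12,12,0)$ we find
\[
R^1_k\lambda=c\,(24,24,12,0),\qquad R^2_k\lambda=c\,(24,12,24,0),\qquad(\Id-K)\lambda=c\,(20,0,0,0)=d.
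\]
Thus $\lambda=\Lambda d$. The three shares are $(\lambda-R^1_k\lambda)/3$, $(\lambda-R^2_k\lambda)/3$ and $\lambda/3$, as in the table. Their variances are $8$, $8$ and $44$, so $V_U=50+60$. The efficient decisions are unique, so by Theorem~\ref{thm:general} no efficient GUE of any general mechanism has $V_U<110$.

\begin{thebibliography}{99}
\small
\bibitem{AS} S. Athey and I. Segal. An efficient dynamic mechanism. \emph{Econometrica} 81 (2013), 2463--2485.
\bibitem{BS} D. P. Bertsekas and S. E. Shreve. \emph{Stochastic Optimal Control: The Discrete-Time Case}. Academic Press, 1978.
\bibitem{Cs21} E. Csóka. A robust efficient dynamic mechanism. arXiv:2110.15219, 2021.
\bibitem{GUE} E. Csóka et al. Guaranteed utility equilibrium. Working paper, 2025.
\bibitem{CLRT} E. Csóka, H. Liu, A. Rodivilov and A. Teytelboym. A collusion-proof dynamic mechanism. Working paper, 2023.
\bibitem{CV} E. Csóka and M. Viczián. Risk-minimizing GUE-implementations of truthful reporting in a dynamic social choice problem. arXiv:2610.10456, 2026.
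\bibitem{GG} S. Geman and D. Geman. Stochastic relaxation, Gibbs distributions, and the Bayesian restoration of images. \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 6 (1984), 721--741.
\bibitem{Hoeffding} W. Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19 (1948), 293--325.
\bibitem{KS} E. Kalai and D. Samet. On weighted Shapley values. \emph{Int. J. Game Theory} 16 (1987), 205--222.
\bibitem{Lamba} R. Lamba. Efficiency with(out) intermediation in repeated bilateral trade. arXiv:2202.04201, 2022.
\bibitem{Mandl} P. Mandl. On the variance in controlled Markov chains. \emph{Kybernetika} 7 (1971), 1--12.
\bibitem{Myerson} R. B. Myerson. Multistage games with communication. \emph{Econometrica} 54 (1986), 323--358.
\bibitem{Owen} A. B. Owen. Sobol' indices and Shapley value. \emph{SIAM/ASA J. Uncertain. Quantif.} 2 (2014), 245--251.
\bibitem{Sladky} K. Sladký. Second order optimality in Markov decision chains. \emph{Kybernetika} 53 (2017), 1086--1099.
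\bibitem{ST} A. Stern and A. Tettenhorst. Hodge decomposition and the Shapley value of a cooperative game. \emph{Games Econom. Behav.} 113 (2019), 186--198.
\bibitem{Wilson} R. Wilson. The theory of syndicates. \emph{Econometrica} 36 (1968), 119--132.
\bibitem{Xu} J. Xu. Iterative methods by space decomposition and subspace correction. \emph{SIAM Review} 34 (1992), 581--613.
\end{thebibliography}

\end{document}
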